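# A Moment Criterion for Maximum Likelihood Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

MacKay (1999) proved that the likelihood behind the tanh algorithm for independent component analysis (ICA) is maximized at the separating solution when there are two identically distributed symmetric sources with a smooth heavy-tailed density. He asked whether moments could replace the smoothness hypothesis. We first show that they can. A condition on one bounded moment of each source guarantees that every global maximum separates, at any gain and for any number of sources. The sources may be non-identical, skewed, discrete or of infinite variance.

Second, we determine how much of the 'folk theorem' on kurtosis is true. Kurtosis decides separation at low gain. At a fixed gain, a large ratio of two absolute moments guarantees separation if and only if both have order at most one.

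Third, for the step non-linearity we give a quantile condition that places no restriction on skewness.

## 1 Separation with a fixed non-linearity

We observe $\mathbf x=\mathbf V\mathbf s$, where $\mathbf V$ is invertible and the sources $s_1,\dots,s_n$ are independent, non-constant and integrable. The algorithm of Bell and Sejnowski (1995), with non-linearity $-\tanh(\beta\,\cdot)$, fits a model whose latent densities are proportional to $[\cosh\beta s]^{-1/\beta}$ (MacKay 1999). Up to a constant, the expected log likelihood is

$$L(\mathbf W,\mathbf b)=\log|\det\mathbf W|-\frac1\beta\sum_i \mathbb E\,G\big(\beta(y_i+b_i)\big),\qquad \mathbf y=\mathbf{Wx},\quad G=\log\cosh. \tag{1}$$

We keep Bell and Sejnowski's biases $b_i$ because our sources may be skewed. For symmetric sources the best biases are zero, and (1) is MacKay's likelihood. We say that the likelihood *separates* the sources if its maximum is attained and $\mathbf{WV}$ is a scaled permutation at every maximizer.

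MacKay's theorem concerns two sources with a common continuous symmetric density $p$ such that

$$\frac{d}{ds}\Big(\frac1s\frac{d\log p}{ds}\Big)>0\quad\text{for all } s>0. \tag{2}$$

Conditions of this kind go back to Benveniste *et al.* (1980), whose theorem on separating optima was extended by Palmer *et al.* (2010). For general sources, the conditions for *local* stability are classical (Cardoso and Laheld 1996; Amari *et al.* 1997). Forré (2026) gives a recent account, with an example of a source of very large kurtosis for which tanh is unstable. Liu *et al.* (2004) prove a global result from the signs of the kurtoses, but for an approximate objective that retains only skewness and kurtosis. We know of no earlier moment condition that locates the global maximum of (1) itself.

Section 2 reduces the problem to an inequality for one output. Section 3 proves the moment criterion. Section 4 examines its sharpness and its consequences for ordinary moments, and section 5 treats the step function.

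## 2 The likelihood as a measure of scale

### 2.1 The fitted source

For an integrable variable $X$ put $\Phi(X)=\min_b\mathbb E\,G(X+b)$. Then $\Phi(tX)$ increases with $t\ge0$. For $t\le1$ we have $G(tx)\ge t^2G(x)$, and so $\Phi(tX)\ge t^2\Phi(X)$. If $X$ and $Y$ are independent then $\Phi(X+Y)\ge\Phi(X)$.

For non-constant $X$ define

$$\mathcal E(X)=e^{\Phi(X)/\beta-1},\qquad \|X\|=\min_{t>0}\mathcal E(tX)/t, \tag{3}$$

so that $\|aX+c\|=|a|\,\|X\|$. The function $\mathbb E\,G(tX+b)-\beta\log t$ is strictly convex and tends to infinity at the boundary of its domain, so it has a unique minimizer $(t,b)$. We call $u=tX+b$ the *fitted version* of $X$ and write $z=\tanh u$. Stationarity gives

$$\mathbb E z=0,\qquad \mathbb E\,uz=\beta. \tag{4}$$

Our criterion uses only the second moment of $z$:

$$\tau=\mathbb E z^2,\qquad J=(1-\tau)/\tau. \tag{5}$$

A large $J$ means that the non-linearity is seldom active, so that (4) is met through occasional large values.

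Let $H$ be the convex conjugate of $G$. Thus $G(x)\ge xt-H(t)$ for $|t|\le1$, with equality at $t=\tanh x$, and $H''(t)=1/(1-t^2)$. We have the expansions

$$uz=\sum_{k\ge1}\frac{z^{2k}}{2k-1},\qquad G(u)=\sum_{k\ge1}\frac{z^{2k}}{2k},\qquad H(z)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}. \tag{6}$$

Put $\delta=\mathbb E H(z)/\beta$ and $\eta=1-\tau/\beta\in(0,1)$. From (4) and a termwise comparison in (6),

$$\Phi(u)=\beta(1-\delta),\qquad \|u\|=e^{-\delta},\qquad 0<\delta\le\frac{\tau\log2}{\beta},\qquad 1-2\delta\ge\frac\eta2. \tag{7}$$

In particular $\delta<1/2$.

### 2.2 Reduction to one output

The next step is the standard route from a superadditive scale functional to a contrast (Huber 1985; Pham 2001).

**Lemma 1** *The likelihood separates the sources provided that*

$$\Big\|\sum_jX_j\Big\|^2>\sum_j\|X_j\|^2 \tag{8}$$

*whenever the $X_j$ are non-zero multiples of two or more distinct sources.*

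**Proof:** Let $\mathbf A=\mathbf{WV}$. Maximizing (1) over the biases and the lengths of the rows leaves a constant plus the logarithm of

$$|\det\mathbf A|\Big/\prod_i\|y_i\|. \tag{9}$$

By (8), $\|y_i\|^2\ge\sum_jA_{ij}^2\|s_j\|^2$, strictly if row $i$ has more than one non-zero entry. Hadamard's inequality for the matrix $(A_{ij}\|s_j\|)$ therefore bounds (9) by $1/\prod_j\|s_j\|$, with equality exactly at scaled permutations. ∎

## 3 Robustness under a moment condition

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\beta>0$, and let $s_1,\dots,s_n$ be independent, non-constant and integrable. The likelihood separates them in each of these cases.*

*(a) For all $i\ne j$,*

$$J_iJ_j\ \ge\ \beta^{-2}+C. \tag{10}$$

*(b) Some of the sources have symmetric densities satisfying (2), and (10) holds for the list obtained by replacing these sources, all together, with a single Gaussian.*

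*(c) For all $j$, $\ \tau_j\le\min(\beta,1)/16$.*

Comment: section 4.1 shows that $J_iJ_j=\beta^{-2}$ is the exact threshold at which these moments guarantee *local* stability. Part (a) says that an additive constant, independent of $n$, $\beta$ and the source distributions, makes the guarantee global. The value of $C$ produced by the proof is very large. Part (c) supplies a threshold with a moderate constant. For example, a source that takes one value with probability $1-\theta$ has $\tau\le\theta/(1-\theta)$, by (4). So for $\beta\ge1$ it is enough that each source is silent $16/17$ of the time, whatever it does when active.

Part (b) allows the two kinds of hypothesis to be mixed, and it contains MacKay's theorem. If all sources satisfy (2), the list has one member and (10) is vacuous. To get his statement for identical sources and $\det\mathbf W=1$, use the gain $\beta'=\mathbb E[\beta s\tanh\beta s]$, at which $\beta s$ is fitted.

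### 3.1 Proof

We prove (8), writing $Y=\sum_jX_j$. Part (a) needs one argument below an absolute gain $\beta_0$ and another above it. The tool used in the second argument also gives (c). Finally we deduce (b).

#### 3.1.1 Mixing loses at low gain

We begin with the inequality

$$G(x+y)\ge G(x)+(1-2G(x))\,G(y)+\tanh x\tanh y. \tag{11}$$

With $t=\tanh x$ and $t'=\tanh y$, we have $G(x+y)=G(x)+G(y)+\log(1+tt')$. Also $\sum_{k\ge2}t^{2k}/k=2G(x)-1+e^{-2G(x)}\le2G(x)^2$. By Cauchy–Schwarz,

$$tt'-\log(1+tt')\le\sum_{k\ge2}|tt'|^k/k\le2G(x)G(y),$$

which proves (11).

Write $S=2\Phi/\beta$. Let $X$ and $X'$ be independent, with $\Phi(X)\le1/2$. Centre $X$ so that $\mathbb E\tanh X=0$, apply (11) to $X$ and $X'+b$, and take expectations. Minimizing over $b$ gives

$$1-\beta S(X+X')\le(1-\beta S(X))(1-\beta S(X')). \tag{12}$$

So $S$ is superadditive apart from a loss of order $\beta$. The next lemma provides the surplus that pays for this loss.

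**Lemma 2** *There is an absolute $\beta_0\in(0,1/400]$ such that the following holds for $\beta\le\beta_0$. If $\sigma\in[1,2]$, $p\in(0,1]$ and $\|X\|^2\ge pe^{\sigma-2}$, then*

$$S(X)\ge p\sigma+k\sigma^2p(1-p),\qquad\text{where } k=(1-85\beta)\gamma,\quad\gamma=\min(\eta/2,\,2\beta). \tag{13}$$

**Proof:** Let $u$ be the fitted version of $X$. Put $\sigma_0=S(u)=2-2\delta$, $\nu_0=e^{\sigma_0-1}$ and $\nu_1=e^{\sigma-1}$. Define $\ell(\nu)=S(wu)$, where $w>0$ and $\nu=e\|wu\|^2=w^2\nu_0$. Since $\ell$ is increasing, it suffices to bound $\ell(p\nu_1)$.

*Suppose $\sigma\ge3/2$.* By (3), $\ell(\nu)\ge1+\log\nu$. For $\nu\le1$ we also have $\ell(\nu)\ge\nu\ell(1)\ge\nu$. So $\ell\ge\ell_*$, where $\ell_*$ is the concave function equal to $\nu$ on $[0,1]$ and to $1+\log\nu$ beyond. The concave function $\ell_*(p\nu_1)-p\sigma$ vanishes at $p=0$ and $p=1$. At $p=1/\nu_1$ it equals $1-\sigma e^{1-\sigma}>1/12$. It is therefore at least $p(1-p)/12$, and (13) follows because $k\sigma^2\le8\beta<1/12$.

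*Suppose $\sigma<3/2$.* Take $\nu=p\nu_1$, so that $w^2<2$. We first bound $F=\mathbb E\,G(wu)$ and then allow for the bias.

The product formula for $\cosh$ expresses $G(x)$ as a sum of terms $\log(1+x^2/a)$ with $a>0$. Hence $G(x)=\int f_a(x)\,dm(a)$ for a positive measure $m$, where $f_a(x)=x^2/(a+x^2)$. Write $f=f_a(u)$. Then

$$\mathbb E\!\int\! f\,dm=\frac{\beta\sigma_0}2,\qquad \mathbb E\!\int\! f(1-f)\,dm=\frac{\mathbb E\,uz}2=\frac\beta2,\qquad f_a(wu)=\frac{w^2f}{1-f+w^2f}.$$

Cauchy–Schwarz now gives

$$\frac{2F}\beta\ge\frac{w^2\sigma_0^2}{1+w^2(\sigma_0-1)}. \tag{14}$$

Let $\mu=\mathbb E\tanh(wu)$. We have $F\le2\beta\le1/4$ and $G(b)\ge\frac12\tanh^2b$. So (11) gives, for every $b$,

$$\mathbb E\,G(wu+b)\ge F+\tfrac14\tanh^2b+\mu\tanh b\ge F-\mu^2 .$$

The ratio $\tanh(wv)/\tanh v$ lies between $1$ and $w$, and therefore

$$|\tanh(wu)-wz|=w\Big|\int_0^u(\tanh^2v-\tanh^2wv)\,dv\Big|\le w|1-w^2|\,|u-z|.$$

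By (6), $0\le(u-z)/z\le G(u)$. Thus $(\mathbb E|u-z|)^2\le\mathbb E[z(u-z)]\,\mathbb E\,G(u)\le\beta^2\eta$. Since $\mathbb Ez=0$, we obtain $\mu^2\le\beta^2\eta w^2(1-w^2)^2$. Together with (14) and $\nu_0\ge1$, this yields

$$\frac{\ell(\nu)}\nu\ge\frac1{\varphi_0(\nu)}-2\beta\eta(\nu-\nu_0)^2,\qquad \varphi_0(\nu)=\frac{\nu_0}{\sigma_0^2}+\kappa\nu,\quad\kappa=\frac{\sigma_0-1}{\sigma_0^2}. \tag{15}$$

The line $\varphi_0$ is the tangent at $\nu_0$ to $\varphi(\nu)=\nu/(1+\log\nu)$. The second derivative $\varphi''(\nu)=(1-\log\nu)/[\nu(1+\log\nu)^3]$ is positive on $[1,e)$. Hence $\int_0^1(1-t)\varphi''(\nu_0+t(\nu_1-\nu_0))\,dt$ has a positive minimum $c$ over $\nu_0\in[1,e]$ and $\nu_1\in[1,e^{1/2}]$. By Taylor's formula,

$$\varphi(\nu_1)-\varphi_0(\nu)\ge c(\nu_1-\nu_0)^2+\kappa(1-p)\nu_1 .$$

Using the tangent to $1/x$ at $\varphi(\nu_1)=\nu_1/\sigma\le2$, we get

$$\frac1{\varphi_0(\nu)}\ge\frac\sigma{\nu_1}+\frac{\kappa\sigma^2(1-p)}{\nu_1}+\frac c4(\nu_1-\nu_0)^2 .$$

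The error term in (15) is at most $4\beta(\nu_1-\nu_0)^2+4\beta\eta(1-p)\nu_1^2$. Set $\beta_0=\min(c/16,1/400)$. Since $4\nu_1^3<18$,

$$\ell(p\nu_1)\ge p\sigma+(\kappa-18\beta\eta)\,\sigma^2p(1-p).$$

Finally, (7) gives $\kappa\ge\kappa_1:=(\eta/2)/(1+\eta/2)^2$. We have $\eta\le\frac92\kappa_1$ and $\kappa_1\ge\gamma/(1+\gamma)^2\ge(1-4\beta)\gamma$. So $\kappa-18\beta\eta\ge(1-81\beta)\kappa_1\ge k$. ∎

Now let $\beta\le\beta_0$, assume (10) with $C\ge1000$, and suppose that (8) fails. Rescale so that $Y$ is fitted, up to an additive constant. Then $\sigma=S(Y)\in[1,2]$, $\|Y\|^2=e^{\sigma-2}$ and $\Phi(X_j)\le\Phi(Y)\le\beta$.

Put $p_j=\|X_j\|^2/\sum_i\|X_i\|^2$. The failure of (8) gives $\|X_j\|^2\ge p_je^{\sigma-2}$. By Lemma 2,

$$S(X_j)\ge S_j:=p_j\sigma+k_j\sigma^2p_j(1-p_j),\qquad\text{and}\qquad S_j\le(1+4\beta)p_j\sigma .$$

Iterating (12),

$$1-\beta\sigma\le\prod_j(1-\beta S_j)\le1-\beta\sum_jS_j+\beta^2\sum_{i<j}S_iS_j,$$

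which implies

$$\sum_{i<j}p_ip_j\big[k_i+k_j-\beta(1+4\beta)^2\big]\le0. \tag{16}$$

We claim that $\gamma_i+\gamma_j\ge\beta(1+200\beta)$. This is clear if either term equals $2\beta$. Otherwise both sources have $\eta<4\beta$, and so

$$\beta J=\frac1{1-\eta}-\beta\le\exp(\eta-\beta+32\beta^2).$$

Then (10) gives $\eta_i+\eta_j-2\beta+64\beta^2\ge\log(1+1000\beta^2)\ge500\beta^2$, which proves the claim. For $\beta\le1/400$ we have $(1-85\beta)(1+200\beta)>(1+4\beta)^2$. Every bracket in (16) is therefore positive, a contradiction.

#### 3.1.2 Tests can be glued together

Changing signs and dropping constants, write $X_j=w_ju_j$ with $u_j$ fitted and $w_j>0$. A *test* is a function $U$ of some of the summands, with $|U|\le1$ and $\mathbb EU=0$. Its *yield* is $P=\mathbb E[YU]/\beta$ and its *cost* is $Q=\mathbb EH(U)/\beta$. Conjugacy gives $\Phi(tY)/\beta\ge tP-Q$. So if $P>0$, (3) gives

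$$\|Y\|\ge Pe^{-Q}. \tag{17}$$

**Lemma 3** *Let $U$ and $T$ be tests depending on disjoint sets of summands, and let $0\le h\le1-\mathbb E|U|$. There is a test $U'$, depending only on $U$ and $T$, such that*

$$P(U')=P(U)+hP(T),\qquad Q(U')\le Q(U)+hQ(T),\qquad \mathbb EU'^2\le\mathbb EU^2+h\,\mathbb ET^2 .$$

**Proof:** Choose a constant multiple $k$ of $1-|U|$ with $\mathbb Ek=h$, so that $0\le k\le1-|U|$. Put $U'=U+kT$. The statements about yield and second moment follow from independence and $\mathbb EU=\mathbb ET=0$.

For $|t|\le1$ we have $(U+kt)^2\le(1-k+k|t|)^2\le1-k(1-t^2)$. By the formula for $H''$, the function $t\mapsto H(U+kt)-kH(t)$ is concave. Its mean at $t=T$, given $U$, is thus at most $H(U)$. This bounds the cost. ∎

We call this *gluing $T$ to $U$ with weight $h$*. For $0\le c_j\le1$, the test $c_jz_j$ has yield $c_jw_j$ and cost at most $c_j^2\delta_j$. Start from $U=0$ and glue these tests in any order, using $\mathbb E|U|\le(\mathbb EU^2)^{1/2}$. We obtain a test with

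$$P=\sum_jh_jc_jw_j,\quad Q\le\sum_jh_jc_j^2\delta_j,\qquad\text{provided }\ 0\le h_j\le1-\Big(\sum_{i\text{ before }j}h_ic_i^2\tau_i\Big)^{1/2}. \tag{18}$$

#### 3.1.3 Mixing loses at all other gains

Let $\beta\ge\beta_0$. Set $M=8(1601+2/\beta_0)$ and $C=M^4$. Label the summands $0,1,2,\dots$, with $J_0$ the smallest. In this subsection $k$ ranges over the indices $k\ge1$, and $\tau=\max_k\tau_k$.

Condition (10) gives $J_k\ge M^2$ and $J_0\ge M^4\tau$. Hence $\tau\le M^{-2}$, and

$$\delta_k\le\bar\delta:=\frac\tau{\beta_0}\le\frac{\sqrt\tau}{16},\qquad 1-\mathbb E|z_0|\ge\frac{1-\tau_0}2\ge\frac{\min(1,J_0)}4\ge8M\tau. \tag{19}$$

Normalize $a_j=\|X_j\|=w_je^{-\delta_j}$ so that $\sum_{j\ge0}a_j^2=1$. Let $a_1$ be the largest of the $a_k$, and put $r=(\sum_ka_k^2)^{1/2}\in(0,1)$. Note that $a_0\ge1-r^2$. We must show $\|Y\|>1$.

**Case 1: $r\ge40\sqrt\tau$.** Put $\alpha_k=a_k/r$, $d=1-a_1>0$ and $\Delta=\sum_{j\ge0}a_j^2\delta_j<1/2$. Apply (18) with summand $1$ first and summand $0$ last, taking

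$$c_k=\alpha_k(2-\alpha_k),\qquad c_0=a_0,\qquad h_1=1,\qquad h_j=1-2\sqrt\tau\quad(j\ne1).$$

These weights are allowed because $\sum_kc_k^2\le4$. Each of $a_0^2$, $1-\alpha_1^2$ and $1-a_1^2$ is at most $2d$. Using Jensen's inequality and $c_k\ge a_k$ in the first line below,

$$\begin{aligned}
\sum_jc_jw_j&\ge e^\Delta+\sum_k(c_k-a_k)a_k\ge e^\Delta+2r-a_1-r^2\ge e^\Delta+rd,\\
\sum_{j\ne1}c_jw_j&\le e^{1/2}\big[a_0^2+2r(1-\alpha_1^2)\big]\le10d,\\
\sum_jc_j^2\delta_j&\le\Delta+\bar\delta\big[(1-a_1^2)+4(1-\alpha_1^2)\big]\le\Delta+10\bar\delta d .
\end{aligned}$$

Thus $P\ge e^\Delta+d(r-20\sqrt\tau)\ge e^\Delta(1+rd/4)$. By (17) and (19), $\log\|Y\|\ge d(r/5-10\bar\delta)>0$.

**Case 2: $r<40\sqrt\tau$ and $a_1\le M\tau$.** Apply (18) to the summands $k\ge1$ alone, with $c_k=a_k/(M\tau)$ and $h_k=1/2$. This is allowed because $\sum_kh_kc_k^2\tau_k\le800/M^2<1/4$. The resulting test has yield at least $r^2/(2M\tau)$ and cost at most $r^2/(2M^2\tau\beta_0)$.

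By (19) we may glue it to $z_0$ with weight $8M\tau$. Then $P\ge w_0+4r^2$ and $Q\le\delta_0+r^2/4$, so

$$\|Y\|\ge(a_0+2r^2)e^{-r^2/4}\ge(1+r^2)e^{-r^2/4}>1 .$$

**Case 3: $r<40\sqrt\tau$ and $a_1>M\tau$.** Use the test $U=\frac12\big(z_1|z_1|-\mathbb E[z_1|z_1|]\big)$. It satisfies $\mathbb EH(U)\le\mathbb E|U|\le\tau$, so its cost is at most $\bar\delta$.

The inequality $|u|(1-|z|)\le|z|$, which follows from (6), gives $\mathbb E[|u_1|z_1^2]\ge\beta-\tau$ and $|\mathbb Eu_1|=|\mathbb E(u_1-z_1)|\le\beta$. Therefore $\mathbb E[u_1U]\ge(\beta-\tau-\beta\tau)/2\ge\beta/4$. Gluing $z_0$ to $U$ with weight $1-\tau$, we get

$$\|Y\|\ge\Big(\frac{a_1}4+(1-\tau)w_0\Big)e^{-\delta_0-\bar\delta}\ge\Big(\frac{M\tau}8+1-1601\tau\Big)e^{-\bar\delta}=(1+2\bar\delta)e^{-\bar\delta}>1 .$$

So (10) implies (8) at every gain, and (a) is proved.

#### 3.1.4 One sixteenth is small enough

Under (c), $\tau_j\le1/16$ and $\delta_j\le0.044$. Number the summands from $1$, scale so that the largest coefficient is $w_1=1$, and put $v=\sum_{j\ge2}w_j^2>0$.

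If $v\le2.6$, use (18) with summand $1$ first, $c_j=w_j$, $h_1=1$ and all other $h_j=0.6$. This is allowed because $\sum h_jc_j^2\tau_j\le0.16$. Then

$$e^{2\delta_1}\|Y\|^2\ge(1+0.6v)^2(1-0.06v)\ge1+1.14v>1+e^{0.088}v\ge e^{2\delta_1}\sum_j\|X_j\|^2 .$$

If $v>2.6$, take $c_j=w_j\sqrt{3.6/(1+v)}$ and all $h_j=0.6$. Now $\sum h_jc_j^2=2.16$, so the weights are again allowed, and

$$\|Y\|^2\ge1.296\,e^{-0.2}(1+v)>1+v\ge\sum_j\|X_j\|^2 .$$

This proves (c).

#### 3.1.5 Smooth heavy-tailed sources count as one Gaussian

We use the crossing argument of Karlin and Novikoff (1963). Let $X$ have a symmetric density $p$ satisfying (2), so that $\log p$ is strictly convex in $x^2$. Let $Z$ be standard Gaussian and choose $\rho$ with $\mathbb E\,G(\rho Z)=\mathbb E\,G(X)$.

On $x>0$, the density $p$ lies below that of $\rho Z$ on an interval $(x_1,x_2)$, and above it outside $[x_1,x_2]$. The two densities give equal integrals to $1$ and to the increasing function $G$, which forces $0<x_1<x_2<\infty$. Subtracting from a convex function $\psi$ its chord through $G(x_1)$ and $G(x_2)$, we find

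$$\mathbb E\,\psi(G(X))\ge\mathbb E\,\psi(G(\rho Z)),$$

strictly if $\psi$ is strictly convex. We apply this twice. First, $G(x+y)+G(x-y)=\log(e^{2G(x)}+\sinh^2y)$ is convex in $G(x)$. Second, for $t>1$, $G(tx)$ is strictly concave in $G(x)$, because $\tanh(tx)/\tanh x$ strictly decreases on $x>0$. Hence

$$\mathbb E\,G(X+y)\ge\mathbb E\,G(\rho Z+y)\ \text{ for all }y,\qquad \Phi(tX)<\Phi(t\rho Z)\ \text{ for }t>1. \tag{20}$$

Now rescale so that $\|Y\|=\mathcal E(Y)$. Write $Y=\sum_{j\in\mathcal A}X_j+B$, where $\mathcal A$ indexes the summands coming from the replaced sources. We may assume $\mathcal A\ne\emptyset$. Match each of these $X_j$ with a $\rho_j$ as above. Put $\rho^2=\sum_{\mathcal A}\rho_j^2$, and let $N=\rho Z$ be independent of $B$. Replacing one summand at a time, (20) gives $\|Y\|\ge\mathcal E(N+B)$.

Let $\rho_*Z$ be the fitted Gaussian, and put $\bar\rho=\max(\rho,\rho_*)$ and $R=(\rho/\bar\rho)\,\mathcal E(\bar\rho Z)\ge\|N\|$. Taking $t=\bar\rho/\rho_j$ in (3) and (20) gives

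$$\sum_{j\in\mathcal A}\|X_j\|^2\le R^2,\quad\text{strictly if }|\mathcal A|\ge2. \tag{21}$$

We claim that

$$\mathcal E(N+B)\ge R\,\|N+B\|/\|N\|. \tag{22}$$

If $\rho\le\rho_*$ then $R=\|N\|$ and this is immediate. Otherwise $R=\mathcal E(N)$, and we set $\lambda=\rho_*/\rho<1$. For $v\ge0$,

$$\mathbb E\tanh\lambda(N+v)=\int_0^\infty\tanh(\lambda x)\,[p_N(x-v)-p_N(x+v)]\,dx$$

is non-negative and increases with $\lambda$, where $p_N$ is the density of $N$. Integrating over $v$ and using symmetry shows that $\mathbb E\,G(\lambda(N+y))-\mathbb E\,G(\lambda N)$ increases with $\lambda$, for every $y$. Since $\lambda N$ is fitted,

$$\frac{\mathcal E(N+B)}{\mathcal E(N)}\ge\frac{\mathcal E(\lambda(N+B))}{\mathcal E(\lambda N)}\ge\frac{\|N+B\|}{\|N\|},$$

which is (22).

If $B=0$, then (21) and (22) give (8). If $B\ne0$, the proof of (a) gives $\|N+B\|^2>\|N\|^2+\sum_{j\notin\mathcal A}\|X_j\|^2$. By (22) and $R\ge\|N\|$, we then have $\|Y\|^2>R^2+\sum_{j\notin\mathcal A}\|X_j\|^2$, and (8) follows from (21). Theorem 1 is proved. ∎

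## 4 What remains of the folk theorem

### 4.1 Both terms of the criterion are needed

We recall the local calculation of Amari *et al.* (1997). At the best separating solution the outputs $\beta(y_i+b_i)$ are fitted sources. Suppose $u_1,u_2$ have finite variances $v_1,v_2$, and perturb them to $u_1+x(u_2-\mathbb Eu_2)$ and $u_2+y(u_1-\mathbb Eu_1)$. Then $\beta L$ changes by

$$-\beta xy-\tfrac12(1-\tau_1)v_2x^2-\tfrac12(1-\tau_2)v_1y^2+o(x^2+y^2).$$

So no separating solution is a maximum if

$$(1-\tau_1)(1-\tau_2)v_1v_2<\beta^2. \tag{23}$$

By (4) and Cauchy–Schwarz, $v\ge\beta^2/\tau$. Thus $J_1J_2>\beta^{-2}$ makes the quadratic form negative definite.

Now take the three-point source equal to $\pm1$ with probability $\theta/2$ each, and to $0$ otherwise (compare Forré 2026). Here $v=\beta^2/\tau$, so (23) reads $J_1J_2<\beta^{-2}$. These sources realize every possible value of $\tau$. Indeed, Jensen's inequality gives $\sqrt\tau\operatorname{artanh}\sqrt\tau\le\beta$ for any source, with equality at $\theta=1$, while $\tau\to0$ as $\theta\to0$. At $\theta=1$ we have $\beta J=2|u|/\sinh2|u|<1$.

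So separation can fail whenever $J_iJ_j<\beta^{-2}$. In particular, a common threshold on the $\tau_j$ cannot exceed $\beta/(1+\beta)$. Part (c) is within a factor $16$ of this at every gain, and part (a) agrees with it up to $O(\beta^3)$ as $\beta\to0$.

The constant $C$ cannot be less than $1/2$. Let $D(X)=\min_b\mathbb E|X+b|$. Since $|x|-\log2\le G(x)\le|x|$, we have $\beta\|X\|\to D(X)$ as $\beta\to\infty$. Two identical three-point sources have $D(s_1)=\theta$ and $D(s_1\pm s_2)=\theta(2-\theta)$. By (9), the outputs $s_1\pm s_2$ beat separation at large gain if $\theta>2-\sqrt2$. Meanwhile $J^2\to(1-\theta)^2/\theta^2$, which can be arbitrarily close to $1/2$.

### 4.2 Kurtosis decides at low gain

Let $K$ denote kurtosis, equal to $3$ for a Gaussian and to $\infty$ if the fourth moment is infinite. The following is a global counterpart of the pairwise kurtosis condition for local stability found by Cardoso and Laheld (1996).

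**Corollary 1** *For any finite collection of non-constant integrable distributions there is a $\beta_*>0$ such that, for $\beta<\beta_*$ and any number of independent sources drawn from the collection:*

*(i) if $K_i+K_j>6$ for all $i\ne j$, the likelihood separates the sources;*

*(ii) if $K_i+K_j<6$ for some $i\neq j$, no separating solution is a maximum.*

**Proof:** Write $u=t(s-m)$ and let $\beta\to0$. Since $\Phi(ts)\le\beta$, we have $t\to0$. For fixed $b$, the quantity $\mathbb E\tanh(t(s-b))/t$ tends to $\mathbb Es-b$. It is decreasing in $b$, so $m\to\mathbb Es$.

We claim that $(\beta-\tau)/\tau^2\to K/3$. If the variance is finite, then $\tau/t^2\to\operatorname{Var}s$. Also $(\beta-\tau)/t^4=\mathbb E[z(u-z)]/t^4\to\mathbb E(s-\mathbb Es)^4/3$, by dominated convergence or Fatou's lemma. If the variance is infinite, then $\tau/t^2\to\infty$. Since $\mathbb Ez^4\le3(\beta-\tau)$, for every $A>0$ we have

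$$\tau\le t^2(A+|m|)^2+\big[3(\beta-\tau)\Pr(|s|>A)\big]^{1/2},$$

and the claim follows on letting $A\to\infty$.

Therefore

$$\frac{\beta J-1}\beta=\Big(\tau+\frac{\tau^2}{\beta-\tau}\Big)^{-1}-1\ \longrightarrow\ \frac{K-3}3 .$$

So $K_i+K_j>6$ implies (10) for small $\beta$, which proves (i).

For finite $K$ we have $\tau\sim\beta$ and $\mathbb Eu^2-\beta=\mathbb E[u(u-z)]\sim K\beta^2/3$. Hence $(1-\tau)v/\beta\le1+\beta(K-3)/3+o(\beta)$, and (ii) follows from (23). ∎

### 4.3 Only low moments suffice at a fixed gain

For $0<p<q$, and $m$ a median of $s$, define a generalized kurtosis

$$K_{p,q}=(\mathbb E|s-m|^q)^{1/q}\big/(\mathbb E|s-m|^p)^{1/p}.$$

**Corollary 2** *Fix $\beta>0$. If $q\le1$, the likelihood separates any number of sources that satisfy*

$$K_{p,q}\ge(1+\beta)\big[64/\min(\beta,1)\big]^{1/p}. \tag{24}$$

*If $q>1$, no lower bound on $K_{p,q}$ is sufficient, even for two identically distributed bounded symmetric sources.*

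**Proof:** Let $q\le1$. Normalize so that $m=0$ and $\mathbb E|s|=1$, which gives $\mathbb E|s|^p\le K_{p,q}^{-p}$. Write $u=ts+b$. Then $\beta\ge\mathbb E\,G(u)\ge t-\log2$, so $t\le1+\beta$. Also $|z-\tanh b|\le\min(2,t|s|)\le2(t|s|)^p$. Because $\mathbb Ez=0$,

$$\tau\le\mathbb E|z|\le2\,\mathbb E|z-\tanh b|\le4(1+\beta)^pK_{p,q}^{-p},$$

and Theorem 1(c) applies.

Let $q>1$ and choose $r$ with $\max(p,1)<r<q$. Let $s$ be symmetric, with $|s|=A$ with probability $A^{-r}$ and $|s|=1$ otherwise. As $A\to\infty$, $K_{p,q}\to\infty$, while $s$ converges in $L^1$ to a random sign. By section 4.1, for two random signs some mixing matrix gives (9) a strictly larger value than the identity.

The functional $\|\cdot\|$ is continuous in $L^1$ at non-constant variables, because $\Phi$ is 1-Lipschitz and the minimizing $t$ in (3) is at most $(\beta+\log2)/D(X)$. So the strict inequality persists for large $A$. ∎

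## 5 The step non-linearity

At $\beta=\infty$ the likelihood becomes $\log|\det\mathbf W|-\sum_i\mathbb E|y_i+b_i|$, and Lemma 1 holds with $D$ in place of $\|\cdot\|$. Represent a source in distribution as $\Psi(Z)$, with $\Psi$ non-decreasing and $Z$ standard Gaussian. Put $O(x)=\frac12[\Psi(x)-\Psi(-x)]$. This is the spread function of Balanda and MacGillivray (1990), on a Gaussian scale. It ignores the even part of $\Psi$, which carries the skewness.

**Theorem 2** *Suppose that $O_j(x)/x$ is non-decreasing on $x>0$ for every source, and constant for at most one. Then the likelihood with the step non-linearity separates the sources.*

**Proof:** We transport from Gaussians, as in Rioul's (2017) proof of the entropy power inequality. The hypothesis is unchanged when a source is multiplied by a non-zero constant. So write $X_j=\Psi_j(Z_j)$ with independent $Z_j$. Since $\Psi_j(0)$ is a median, $D(X_j)=\mathbb E[X_j\operatorname{sign}Z_j]=\mathbb E|O_j(Z)|$.

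Put $a_j=D(X_j)/(\sum_iD(X_i)^2)^{1/2}\in(0,1)$ and $U=\operatorname{sign}\sum_ja_jZ_j$. The function $m_j(x)=\mathbb E[U\mid Z_j=x]$ is odd and strictly increasing, and $\mathbb E[Zm_j(Z)]=a_j\mathbb E|Z|$. Apply Chebyshev's inequality for monotone functions to $O_j(x)/x$ and $m_j(x)$, under the density $xe^{-x^2/2}$ on $x>0$. It gives

$$\mathbb E[X_jU]=\mathbb E[O_j(Z)m_j(Z)]\ge a_jD(X_j),$$

strictly unless $O_j(x)/x$ is constant. Hence $D(Y)\ge\mathbb E[YU]>(\sum_jD(X_j)^2)^{1/2}$, which is (8). ∎

Every symmetric density satisfying (2) qualifies. On $x>0$ it lies below the density of $\rho Z$ on a single interval, whatever $\rho$ is. So $\Psi(x)-\rho x$ can change sign only from negative to positive, and $\Psi(x)/x$ is non-decreasing. One-sided sources qualify too. A lognormal has $O(x)\propto\sinh cx$, and an exponential has the same $O$ as a logistic distribution, which satisfies (2).

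These results concern the global maximum of the expected likelihood. They leave open the best value of $C$, and whether a moment condition can also exclude spurious local maxima.
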